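\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ob}{\bar\beta}
\numberwithin{equation}{section}
\begin{document}
\title{Instance-Specific Sharp Convergence Rate of the Add-$\lambda$ Estimator\\ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove matching upper and lower bounds for the upper quantiles of the Kullback-Leibler error of the Add-$\lambda$ estimator. They hold with absolute constants for every signal, every dimension, every sample size, every $\lambda>0$ and every failure probability $\delta\le1/4$, and the failure probability is located to within $\delta^2$. This extends Shang's two-sided bound from the expectation to the whole upper tail and to all moments, and solves the first problem left open in that work.
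\end{abstract}

\section{Introduction}
We study the deviations of additive smoothing, a basic estimator of a discrete distribution.

Let $N,p\ge1$ be integers and let the signal $\beta$ belong to the probability simplex $\Delta_p$. We observe $N$ independent symbols with law $\beta$, and $N_j$ counts the occurrences of the symbol $j\in[p]$. For a deterministic $\lambda>0$, the Add-$\lambda$ estimator and its Kullback-Leibler (KL) error are
\[
\hb_j=\frac{N_j+\lambda}{N+\lambda p},\qquad L=\KL(\beta\|\hb)=\sum_{j=1}^p\beta_j\log\frac{\beta_j}{\hb_j}.
\]
The Laplace estimator has $\lambda=1$ and the Krichevsky-Trofimov estimator has $\lambda=1/2$. The best bound on $L$ that is valid with probability $1-\delta$ is the quantile $Q_\delta=\min\{y\ge0:\bP(L>y)\le\delta\}$.

Following \cite{BGPV,HJW,CSS}, Mourtada \cite{Mou} proved that $Q_\delta\lesssim(p+\log(1/\delta)\log\log(1/\delta))/N$ for $\lambda=1$, and that $Q_\delta\lesssim(p+\log(p)\log(1/\delta))/N$ for $\lambda=\max\{1,\log(1/\delta)/p\}$. These bounds are attained by least favorable signals; see also van der Hoeven, Olkhovskaia and van Erven \cite{HOE}. Upper bounds in terms of the effective sparsity of $\beta$, for a data-dependent $\lambda$, are also given in \cite{Mou}. None of these results determines $Q_\delta$ at an arbitrary signal. For the expectation this was done by Shang \cite[Theorem 1]{Shang}, who used a Feature Space Decomposition to construct an explicit $r^2=r^2(\beta,p,N,\lambda)$ with $r^2/14\le\bE L\le12r^2$. That paper asks for upper and lower bounds that hold with high probability, especially when $0<\lambda<1$. The problem is thus the following.
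\begin{framed}
\noindent Find an explicit $r_\delta^2=r_\delta^2(\beta,p,N,\lambda)$ that gives the order of the $\delta$-quantile of $L$, with no assumption on $\beta$, $p$, $N$ or $\lambda$.
\end{framed}
\noindent Section~\ref{sec:main} gives the solution, and Section~\ref{sec:comments} draws its consequences.

\subsection{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $\log_+a=\log(1\vee a)$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants, unless they carry a subscript. For a family $(u_j)$ and $S\subset[p]$, $u_S$ is the \emph{sum} $\sum_{j\in S}u_j$. The symbols are labelled so that $\beta_1\ge\dots\ge\beta_p$, and
\[
t=\log\frac1\delta,\quad M=N+\lambda p,\quad m_j=N\beta_j,\quad \ob_j=\bE\hb_j=\frac{m_j+\lambda}M,\quad \pi_j=(1-\beta_j)^N,\quad \sigma=N(1-\beta_1).
\]

\section{Main Result}\label{sec:main}
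The rate has three parts. The first is a bias and a variance:
\[
B=\KL(\beta\|\ob),\qquad V=\sum_{j=1}^p\frac{m_j}{m_j+\lambda+1}.
\]
The second, defined when $\beta_1<1$, is a deviation term:
\begin{equation}\label{eq:zeta}
\zeta_\delta=\begin{cases}
z,\quad\text{with } z=\max\{y\in[0,N]:\ y\log(e+y/\sigma)\le t\},&\text{if }\lambda p\le N,\\[3pt]
\dfrac{z^2}{z+\lambda},\quad\text{with } z=\max\{y\in[0,N]:\ y\log(1+(y\wedge\lambda)p/N)\le t\},&\text{if }\lambda p>N.
\end{cases}
\end{equation}
The third accounts for symbols that are observed much too rarely. Put
\[
Y_j=\beta_j\log_+\frac{m_j}{e(N_j+\lambda)},\qquad w_j=\beta_j\log_+\frac{m_j}{e\lambda},\qquad
x_\delta=\min\Bigl\{x\ge0:\sum_{j=1}^p\bP(Y_j>x)\le\delta\Bigr\}.
\]
For $\beta_j>0$, $\bP(Y_j>x)=\bP(N_j<m_je^{-1-x/\beta_j}-\lambda)$ is a one-dimensional binomial probability. With $v_j=w_j\wedge x_\delta$, let
\[
\Psi_\delta=\inf_{s>0}\Bigl\{st+\sum_{j=1}^pv_j\min\{1,\pi_je^{v_j/s}\}\Bigr\}.
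\]
Finally, let $L_0$ be the value of $L$ when $N_1=N$, and define
\begin{equation}\label{eq:rate}
r_\delta^2=\begin{cases}
B+\dfrac{V+\zeta_\delta}M+x_\delta+\Psi_\delta,&\text{if }\delta<1-\beta_1^N,\\[3pt]
L_0,&\text{if }\delta\ge1-\beta_1^N.
\end{cases}
\end{equation}
The second line covers the degenerate case in which the sample consists of the symbol $1$ alone with probability at least $1-\delta$. Our main theorem is proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $N,p\ge1$, $\beta\in\Delta_p$, $\lambda>0$ and $0<\delta\le1/4$,
\[
\bP\bigl(L>C\,r_\delta^2\bigr)\le\delta+\delta^2\qquad\text{and}\qquad\bP\bigl(L\ge c\,r_\delta^2\bigr)\ge\delta-\frac{\delta^2}2.
\]
In particular, $C^{-1}Q_{\delta+\delta^2}\le r_\delta^2\le c^{-1}Q_{\delta-\delta^2}$.
\end{Theorem}

An expectation can be computed coordinate by coordinate, as in \cite{Shang}, whereas a quantile depends on the joint law of the counts. We borrow three ideas. Splitting the error into a bias, a Hellinger term and an underestimation term follows the upper bounds of \cite[Section 6]{Mou}. Truncating at $x_\delta$ and then using an exponential bound is the method of Hahn and Klass \cite{HK}, Hitczenko and Montgomery-Smith \cite{HM} and Klass and Nowicki \cite{KN} for independent summands. Negative association is used as in the study of the missing mass \cite{MO,BBO}. The main additional work is to identify $\zeta_\delta$ and to prove lower bounds for dependent counts, which we do by anti-concentration, changes of measure and a reverse Poissonization inequality (Lemma~\ref{lem:poisson}).

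\begin{Remark}
We have $\bE L^q=\int_0^1Q_u^q\,du$, and Theorem~\ref{thm:main} gives $Q_{4\delta}\le Cr_\delta^2$ and $Q_{\delta/2}\ge cr_\delta^2$. Hence
\[
(\bE L^q)^{1/q}\asymp\Bigl(\int_0^{1/4}(r_\delta^2)^q\,d\delta\Bigr)^{1/q}\qquad\text{for every }q\ge1,
\]
with constants independent of $q$. The case $q=1$ is a two-sided bound on the expectation, as in \cite{Shang}. We do not track our constants and do not claim to improve the values $1/14$ and $12$.
\end{Remark}

\section{Comments}\label{sec:comments}
We first interpret the rate, and then compare it with worst-case bounds.

\subsection{A geometric reading of the rate}
Let
\begin{equation}\label{eq:TW}
T=\sum_{j=1}^pT_j,\qquad T_j=\bigl(\sqrt{N_j+\lambda}-\sqrt{m_j+\lambda}\bigr)^2,\qquad W=\sum_{j=1}^pY_j.
\end{equation}
Lemma~\ref{lem:path} shows that $L+B\asymp B+T/M+W$ for every sample. Here $T/M$ is the squared Euclidean distance from $\sqrt{\hb}$ to $\sqrt{\ob}$, the part of the error seen by the square-root embedding used in \cite{Shang}. It produces $V$ and $\zeta_\delta$. The term $W$ records that the KL divergence blows up near the boundary of the simplex. It involves only symbols with $m_j>e\lambda$, which all belong to the estimation subspace of \cite{Shang}. It can be large because of one symbol, which gives $x_\delta$, or because many symbols are missing together, which gives $\Psi_\delta$.

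\subsection{Beyond worst-case deviations}
The three corollaries below are proved in Appendix~\ref{app:examples}. In all of them $0<\delta\le1/4$.

\paragraph{The worst case for every $\lambda$.}
\begin{Corollary}\label{cor:worst}
For all $N\ge1$, $p\ge2$ and $\lambda>0$, with $\tau=t\wedge N$,
\[
\sup_{\beta\in\Delta_p}Q_\delta\asymp\log\frac{N+\lambda p}{N+\lambda}+\frac{p\wedge N}N\log\Bigl(1+\frac1\lambda\Bigr)+\frac\tau N\log\Bigl(1+\frac\tau\lambda\Bigr).
\]
\end{Corollary}
The choices $\lambda=1$ and $\lambda=1\vee(t/p)$ give the rates of \cite[Theorems 1 and 3]{Mou}.

\paragraph{Which signals have super-exponential tails?}
Define $K(u)=\max\{w_S:S\subset[p],\ m_S\le u\}$. This is the largest contribution to $W$ from missing a set of symbols whose expected count is at most $u$.
\begin{Corollary}\label{cor:laplace}
If $1/2\le\lambda\le N/p$, $\beta_1\le1/2$ and $t\le N$, then
\[
Q_{2\delta}\lesssim\bE L+\frac tN+K(8t)\qquad\text{and}\qquad Q_{\delta/2}\gtrsim\bE L+\frac tN+K(t/2).
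\]
\end{Corollary}
For the Laplace and Krichevsky-Trofimov estimators, the worst-case term $t\log(t)/N$ can therefore exceed $\bE L+t/N$ in order only through $K$. For the uniform signal, for instance, $K(u)=0$ when $u<N/p$, and $K(u)\le(u/N)\log_+(N/p)$ for all $u$.

\paragraph{Zipf distribution and oracle tuning.}
\begin{Corollary}\label{cor:zipf}
Let $\alpha>1$ and $\beta_j\propto j^{-\alpha}$. There is $N_0(\alpha)$ such that, if $N\ge N_0(\alpha)$, $p\ge N^{1/\alpha}$, $0<\lambda\le N/p$ and $t\le N$, then
\[
Q_\delta\asymp_\alpha\frac{\lambda p}N+N^{1/\alpha-1}\log\Bigl(1+\frac1\lambda\Bigr)+\frac tN\log\Bigl(1+\frac t\lambda\Bigr).
\]
Over this range of $\lambda$, the right side is minimized up to a constant by $\lambda^\star=(N^{1/\alpha}+t)/(2p)$.
\end{Corollary}
The first two terms are those found for the expectation in \cite{Shang}. The oracle tuning $\lambda\asymp N^{1/\alpha}/p$ of that paper thus remains optimal in this range down to $\delta=\exp(-N^{1/\alpha})$.

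\subsection{Other comments}
Precision in $\delta$ matters when $\lambda$ is small. Fix $N$, $p$ and $\beta$ with $\beta_1<1$, and let $\lambda\to0$. Then $\bE L\to\infty$, but $r_\delta^2$ stays bounded if and only if $\sum_{j:\beta_j>0}\pi_j\le\delta$. Indeed, under this condition $\beta_1^N\le\pi_2\le1/4$, $x_\delta\le\max_j\beta_j\log_+m_j$ and $\Psi_\delta\le px_\delta$. Otherwise both $x_\delta$ and $L_0$ are at least $\min_{j:\beta_j>0}w_j$, which diverges. Halving $\delta$ can therefore multiply the rate by an arbitrarily large factor.

\section{Summary}
We determined the upper quantiles and all moments of the KL error of the Add-$\lambda$ estimator, up to absolute constants and for every instance. The result gives the worst-case high-probability rate for every $\lambda$, and the confidence-dependent oracle tuning for Zipf signals. Two-sided bounds for a data-dependent $\lambda$ are not covered here.

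\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Until Section~\ref{app:end} we assume only that $\beta_1<1$ and $\delta\le1/4$. Thus $p\ge2$, $\sigma>0$ and $\pi_j>0$. We drop the subscript $\delta$ from $\zeta,x,\Psi$ and set
\[
\mu=\frac Np,\qquad\nu=\frac N{N+\lambda},\qquad V_0=\sum_j(m_j\wedge1),\qquad\phi(y)=\frac{y^2}{y+\lambda}.
\]
Let $D(u,v)=u\log(u/v)-u+v$ and $B_j=D(\beta_j,\ob_j)$, so that $L=\sum_jD(\beta_j,\hb_j)$ and $B=\sum_jB_j$. The inequality $\log r\le r-1$ and Taylor's formula in $u$ give
\begin{equation}\label{eq:D}
\max\Bigl\{(\sqrt u-\sqrt v)^2,\ u\log_+\frac u{ev},\ \frac{(u-v)^2}{2(u\vee v)}\Bigr\}\le D(u,v)\le\min\Bigl\{\frac{(u-v)^2}v,\ \frac{(u-v)^2}{2(u\wedge v)}\Bigr\}.
\end{equation}
The standard facts (F1)--(F4) and Lemmas~\ref{lem:binomial}--\ref{lem:poisson} are in Appendix~\ref{app:aux}. We begin with two deterministic lemmas.

\begin{Lemma}\label{lem:path}
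For every sample, $W\le L$, $T\le2M(L+B)$ and $L\lesssim B+T/M+W$.
\end{Lemma}
\begin{proof}
The first claim follows from \eqref{eq:D} and $\beta_j/\hb_j\ge m_j/(N_j+\lambda)$. The second follows from \eqref{eq:D} and the triangle inequality between $\sqrt{\hb}$, $\sqrt\beta$ and $\sqrt{\ob}$. For the third, we use
\[
D(u,v)\le C(\sqrt u-\sqrt v)^2+u\log_+\frac u{11v}.
\]
To see this, put $r=v/u$. The ratio $(r-1-\log r)/(1-\sqrt r)^2$ is bounded for $r\ge1/11$, and $(r-1+\log11)/(1-\sqrt r)^2$ is bounded for $r\le1/11$. Next, since $e(1+e)<11$,
\[
\frac{\beta_j}{11\hb_j}\le\frac{\beta_j}{11\ob_j}\Bigl(1+\frac{m_j}{N_j+\lambda}\Bigr)\le\frac{\beta_j}{e\ob_j}\Bigl(1\vee\frac{m_j}{e(N_j+\lambda)}\Bigr),
\]
so $\beta_j\log_+(\beta_j/(11\hb_j))\le B_j+Y_j$. Finally, $\sum_j(\sqrt{\beta_j}-\sqrt{\hb_j})^2\le2B+2T/M$.
\end{proof}

\begin{Lemma}\label{lem:compare}
\begin{enumerate}
\item[(i)] If $\lambda p\le N$, then $\lambda\le4m_j+8MB_j$ for every $j$, and $V_0\lesssim V+MB$.
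\item[(ii)] If $\lambda p>N$ and $H=\{j:\beta_j>2/p\}$, then $\beta_H\le32B$ and $N/(1+\lambda)\lesssim V+MB$.
\item[(iii)] In both cases, $\nu\le2V$, $\zeta\le N\wedge4t\nu$, and $N^{-1}|\{j:m_j>1\vee e\lambda\}|\lesssim B+V/M$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) If $m_j\ge\lambda/4$, the $j$th term of $V$ is at least $(m_j\wedge1)/6$. If $m_j<\lambda/4$, then $M\beta_j\le2m_j\le\frac25(m_j+\lambda)$, so $MB_j\ge(1-\sqrt{2/5})^2\lambda\ge\lambda/8\ge m_j/2$.

(ii) We have
\begin{equation}\label{eq:shrink}
\beta_j-\ob_j=\frac{\lambda p}M\Bigl(\beta_j-\frac1p\Bigr),\qquad\frac{\lambda p}M>\frac12.
\end{equation}
For $j\in H$ this gives $\beta_j-\ob_j\ge\beta_j/4$, so $B_j\ge\beta_j/32$ by \eqref{eq:D}. In particular $m_H\le32MB$. For $j\notin H$ we have $m_j\le2\mu\le2\lambda$, so the $j$th term of $V$ is at least $m_j/(3(1+\lambda))$.

(iii) First, $V\ge N/(N+\lambda+1)\ge\nu/2$ and $\zeta\le z\le N$. If $\lambda p\le N$, then $\zeta\le t$ and $\nu\ge1/2$. Moreover $M\le2N$, and each $j$ with $m_j>1\vee e\lambda$ contributes at least $1/3$ to $V$. If $\lambda p>N$, put $h=z\wedge\lambda$. Then $zh/(h+\mu)\le z\log(1+h/\mu)\le t$ and $h,\mu\le N\wedge\lambda$, so $\zeta\le zh/\lambda\le2t(N\wedge\lambda)/\lambda\le4t\nu$. Each $j$ with $m_j>1\vee e\lambda$ then lies in $H$ and has $\beta_j>1/N$, so (ii) applies.
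\end{proof}

\subsection{The bias and the variance}
\begin{Lemma}\label{lem:typical}
$\bP\bigl(L\ge c(B+V/M)\bigr)\ge\min\{3/10,\ 1-\beta_1^N\}$.
\end{Lemma}
\begin{proof}
We show that $L\gtrsim V/M$ with the stated probability, and that either $B\lesssim V/M$ or $L\gtrsim B$ with probability at least $1/2$. The lemma follows by considering the larger of the two terms.

\emph{Step 1: single coordinates.} Let $A_j=(\sqrt{N_j+\lambda}-\sqrt{M\beta_j})^2$, so that $\sum_jA_j\le ML$. Define
\[
S=\{j\ge2:m_j<\tfrac12,\ M\beta_j\le\lambda+\tfrac12\},\qquad G=\{2,\dots,p\}\setminus S,\qquad b_j=\frac{m_j+1}{m_j+\lambda+1}\ge\frac1{1+\lambda}.
\]
If $j\in S$ and $N_j\ge1$, then $A_j\ge(N_j-\frac12)^2/(4(N_j+\lambda))\ge N_j/(16(1+\lambda))$. Hence
\begin{equation}\label{eq:small}
ML\ge\frac{N_S}{16(1+\lambda)}.
\end{equation}
We claim that $\bP(A_j\ge c_0b_j)\ge1/3$ for $j\in G$, where $c_0$ is a small absolute constant. If $m_j<1/2$, then $M\beta_j>\lambda+1/2$. With probability at least $1/2$ we have $N_j=0$, and then $A_j\ge1/(16(1+\lambda))\ge b_j/24$. If $m_j\ge1/2$, let $I$ be the set of integers $k\in[0,20m_j]$ such that $N_j=k$ implies $A_j<c_0b_j$. Two elements of $I$ differ by at most
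\[
2\sqrt{c_0b_j}\cdot2\sqrt{20m_j+\lambda}\le\varepsilon\sqrt{m_j},\qquad\varepsilon=4\sqrt{60c_0}.
\]
So $|I|\le1$ or $|I|\le2\varepsilon\sqrt{m_j}$. Since $\beta_j\le1/2$, Lemma~\ref{lem:binomial}(i) gives $\bP(N_j\in I)\le e^{-1/2}$ in both cases, if $c_0$ is small enough. As $\bP(N_j>20m_j)\le1/20$ and $e^{-1/2}+1/20<2/3$, the claim follows.

\emph{Step 2: summation.} Let $V'=\frac1{1+\lambda}+\sum_{j\ge2}\frac{m_j}{m_j+\lambda+1}\le b_G+\frac{1+m_S}{1+\lambda}$. We show that $ML\gtrsim V'$ with the stated probability.
\begin{enumerate}
\item If $G=\emptyset$ and $m_S<1$, use \eqref{eq:small} and $\bP(N_S\ge1)=1-\beta_1^N$.
\item If $m_S\ge1\vee(1+\lambda)b_G$, use \eqref{eq:small} and $\bP(N_S\ge\lfloor m_S\rfloor)\ge1/2$, which is (F2).
\item Otherwise $G\ne\emptyset$ and $V'\le3b_G$. The variable $b_G^{-1}\sum_{j\in G}b_j\one_{\{A_j\ge c_0b_j\}}$ lies in $[0,1]$ and has mean at least $1/3$. It is therefore at least $1/21$ with probability at least $3/10$.
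\end{enumerate}

\emph{Step 3: the first coordinate.} We have $V\le V'+\nu$ and $V'\ge(1+\sigma)/(1+\sigma+\lambda)$. Put $\omega=\lambda(p-1)/M\ge\lambda/(N+2\lambda)$, and note that $1-\hb_1\ge\omega$ for every sample. If $\lambda\le1$, then $V'\ge\nu/2$. If $1-\beta_1\ge\omega/4$, then $\sigma\ge\lambda\nu/8$ and $V'\ge\nu/9$. In the remaining case, \eqref{eq:D} and the reverse triangle inequality on the coordinates $j\ge2$ give
\[
ML\ge M\Bigl(\sqrt{1-\hb_1}-\sqrt{1-\beta_1}\Bigr)^2\ge\frac{M\omega}4\ge\frac\nu4
\]
for every sample. In all cases, $ML\gtrsim V'$ implies $ML\gtrsim V$.

\emph{Step 4: the bias.} If $MB<256\nu$, then $B\lesssim V/M$ by Lemma~\ref{lem:compare}(iii). Assume $MB\ge256\nu$, and let $U=\{j:\beta_j>8\ob_j\}$.

Suppose that $B_U\ge B/2$. If $j\in U$ and $\hb_j\le4\ob_j$, then $D(\beta_j,\hb_j)\ge D(\beta_j,4\ob_j)\gtrsim B_j$. Indeed, $D(1,4r)/D(1,r)$ is positive and continuous on $(0,1/8]$ and tends to $1$ at $0$. By Markov's inequality, $\bP(\hb_j>4\ob_j)\le1/4$, and hence $\sum_{j\in U}B_j\one_{\{\hb_j>4\ob_j\}}\le B_U/2$ with probability at least $1/2$. On this event $L\gtrsim B$.

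Suppose instead that $B_{U^c}\ge B/2$. By convexity of $D(\beta_j,\cdot)$,
\[
L\ge B_{U^c}+\frac1M\sum_{j\notin U}\Bigl(1-\frac{\beta_j}{\ob_j}\Bigr)(N_j-m_j).
\]
For $j\notin U$, \eqref{eq:D} gives $(\beta_j-\ob_j)^2\le16\ob_jB_j$. Since $\operatorname{Var}(\sum_ja_jN_j)\le\sum_ja_j^2m_j$, the centered term has variance at most $\frac{16}M\sum_{j\notin U}\frac{m_jB_j}{m_j+\lambda}\le16\nu B_{U^c}/M$. Chebyshev's inequality gives $\bP(L<B_{U^c}/2)\le64\nu/(MB_{U^c})\le1/2$.
\end{proof}

\subsection{Deviations of the Hellinger term $T$}
\begin{Lemma}\label{lem:Tupper}
With probability at least $1-3\delta^3$, $T\lesssim MB+V+\zeta$.
\end{Lemma}
\begin{proof}
Let $T^0=\sum_j(\sqrt{N_j}-\sqrt{m_j})^2$. Then $T\le T^0\le2N$ and $T_j\le\phi(|N_j-m_j|)\le|N_j-m_j|$.

\emph{Case $\lambda p\le N$.} If $z=N$ there is nothing to prove, so assume $z\log(e+z/\sigma)=t$. If $z\le\sigma$, then $t\le2z$, and we conclude by Lemmas~\ref{lem:hellinger} and \ref{lem:compare}(i). If $z>\sigma$, we use $T\le2(N-N_1+\sigma)$. The variable $N-N_1$ is binomial with mean $\sigma$, so Chernoff's bound gives
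\[
\bP(N-N_1\ge12z)\le\Bigl(\frac{e\sigma}{12z}\Bigr)^{12z}\le(e+z/\sigma)^{-12z}=\delta^{12}.
\]

\emph{Case $\lambda p>N$.} The function $\phi$ is convex and vanishes at $0$, hence is superadditive. Thus $T\le\phi(2N)\le4\phi(N)$, which settles the case $z=N$. If $\lambda\le1$, then $T\le2N\lesssim V+MB$ by Lemma~\ref{lem:compare}(ii). Assume now that $z<N$ and $\lambda>1$, and put
\[
y=z\vee\sqrt N,\qquad h=y\wedge\lambda,\qquad\kappa=\log(1+h/\mu).
\]
Then $t\le y\kappa$, $yh/\lambda\le2\phi(y)$ and $\phi(y)\le\zeta+N/\lambda$. By Lemma~\ref{lem:compare}(ii), it suffices to prove $T\lesssim M\beta_H+N/\lambda+\phi(y)$. Let $k_0=2\vee240\mu$. We treat three groups of coordinates, each outside an event of probability at most $\delta^3$.

\emph{1. Coordinates $j\in H$.} Assume $H\neq\emptyset$ and take $\theta=\log(M/N)\ge\kappa\vee\log2$. Since $\log\bE e^{\theta N_H}\le m_H(e^\theta-1)\le M\beta_H$, Markov's inequality gives $N_H\le(3t+M\beta_H)/\theta\le3y+2M\beta_H$. Also $y\le\phi(y)+\lambda$ and $\lambda\le M/p\le M\beta_H$. Hence $T_H\le N_H+m_H\lesssim\phi(y)+M\beta_H$.

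\emph{2. Coordinates $j\notin H$ with $N_j<k_0$.} Here $m_j\le2\mu$, so $\lambda T_j\le(N_j-m_j)^2\lesssim(1+\mu)(\sqrt{N_j}-\sqrt{m_j})^2$. By Lemma~\ref{lem:hellinger} and $\mu\kappa\le h$, these $T_j$ sum to at most a constant times
\[
\frac{(1+\mu)T^0}\lambda\lesssim\frac{N+\mu(p+t)}\lambda\le\frac{2N+yh}\lambda.
\]

\emph{3. Coordinates $j\notin H$ with $N_j\ge k_0$.} Here $T_j\le\phi(N_j)\le N_j(N_j\wedge\lambda)/\lambda$. Let
\[
g(k)=k(k\wedge h)\one_{\{k\ge k_0\}},\qquad\Sigma=\sum_{j\notin H}g(N_j),\qquad\theta=\frac\kappa{2h}.
\]
Concavity and monotonicity of the logarithm give $\theta g(k)\le\frac k2\log(1+k/\mu)$. Thus $e^{\theta g(k)}\le(2k/\mu)^{k/2}$ for $k\ge k_0$. Since $\bP(N_j=k)\le(2e\mu/k)^k$ and $8e^2<60$,
\[
\log\bE e^{\theta g(N_j)}\le\theta\,\bE\bigl[g(N_j)e^{\theta g(N_j)}\bigr]\le\theta\sum_{k\ge k_0}k^2\Bigl(\frac{60\mu}k\Bigr)^{k/2}\le60\theta\mu\sum_{k\ge2}k2^{2-k}\lesssim\theta\mu.
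\]
As $g$ is nondecreasing, (F1) and Markov's inequality give $\Sigma\le CN+3t/\theta\le CN+6yh$. If $h=\lambda$, this group contributes at most $\Sigma/\lambda\lesssim N/\lambda+\phi(y)$. If $h=y$, then $\Sigma\lesssim y^2$. Separating the counts below and above $y$, the sum of $N_j^2$ over the group is then at most $\Sigma+(\Sigma/y)^2\lesssim y^2$. Its contribution is therefore $\lesssim y^2/\lambda\le2\phi(y)$.
\end{proof}

\begin{Lemma}\label{lem:Tlower}
Either $\zeta\lesssim MB+V$, or $\bP(T\ge c\zeta)\ge\delta$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:compare}(iii) we may assume $t\ge3$. We may also assume $32MB<\zeta\le z$. We first find $S\subset[p]$ and $y\in(0,N]$ such that
\begin{equation}\label{eq:Sy}
0<\beta_S\le\frac34,\qquad y\log\Bigl(1+\frac y{m_S}\Bigr)\le4t,\qquad\frac{y^2}{y+m_S+\lambda|S|}\ge\frac\zeta7.
\end{equation}

\emph{Case $\lambda p\le N$.} If $\beta_1\ge1/4$, take $S=\{2,\dots,p\}$. Otherwise take an initial segment with $1/4\le\beta_S\le1/2$. In both cases $m_S\ge\sigma/4$. Let $y=\sqrt{z(z\vee m_S)}$. The middle expression in \eqref{eq:Sy} is at most $y^2/m_S=z\le t$ if $z\le m_S$, and at most $z\log(1+4z/\sigma)\le4t$ otherwise. By Lemma~\ref{lem:compare}(i), $y+m_S+\lambda|S|\le y+5m_S+8MB\le7(z\vee m_S)$.

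\emph{Case $\lambda p>N$.} Take $y=z$ and $S=[k]$, where $k=\lceil z/\lambda\rceil\wedge\lfloor p/2\rfloor$. Since $\lceil z/\lambda\rceil\le p$, we have $k\ge z/(3(z\wedge\lambda))$. Since $m_S\ge k\mu$, it follows that $z/m_S\le3(z\wedge\lambda)/\mu$, so the middle expression is at most $3t$. If $\beta_S>3/4$, then \eqref{eq:shrink} gives $\beta_S-\ob_S\ge1/8$, and Pinsker's inequality gives $B\ge1/32$. This contradicts $32MB<z\le M$. Finally, Lemma~\ref{lem:compare}(ii) gives $m_S\le2k\mu+m_H\le2k\lambda+z$, and $k\lambda\le z+\lambda$. Thus $y+m_S+\lambda|S|\le5(z+\lambda)$.

\emph{Change of measure.} Put $u=y/80$. Define $\gamma\in\Delta_p$ by rescaling $\beta$ on $S$ and on $S^c$ so that $N\gamma_S=m_S+u$. By \eqref{eq:D} and $u/N\le u/(u+m_S)\le\log(1+u/m_S)$,
\[
N\KL(\gamma\|\beta)=D(m_S+u,m_S)+D(N-m_S-u,N-m_S)\le u\log\Bigl(1+\frac u{m_S}\Bigr)+\frac{4u^2}N\le\frac t4.
\]
Let $n_j=N\gamma_j$, $f_j(n)=(\sqrt{n+\lambda}-\sqrt{m_j+\lambda})^2$ and $\Gamma=\sum_jf_j(n_j)$. The reverse triangle inequality in $\mathbb R^S$ and \eqref{eq:Sy} give
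\[
\Gamma\ge\bigl(\sqrt{m_S+u+\lambda|S|}-\sqrt{m_S+\lambda|S|}\bigr)^2\gtrsim\zeta.
\]
If $\Gamma<8\nu$, then $\zeta\lesssim V$. Otherwise, we use the convexity of $f_j$ to write $T\ge\Gamma+\sum_jf_j'(n_j)(N_j-n_j)$. When the sample is drawn from $\gamma$, the last sum is centered, with variance at most
\[
\sum_jn_jf_j'(n_j)^2=\sum_j\frac{n_jf_j(n_j)}{n_j+\lambda}\le\nu\Gamma.
\]
By Chebyshev's inequality, $T\ge\Gamma/2$ has probability at least $1/2$ under $\gamma$. By (F3), its probability under $\beta$ is at least $\frac14e^{-t/2}\ge\delta$.
\end{proof}

\subsection{Deviations of the underestimation term $W$}
\begin{Lemma}\label{lem:Wupper}
With probability at least $1-\delta-\delta^3$, $W\lesssim\Psi+B+V/M$.
\end{Lemma}
\begin{proof}
Let $\widetilde Y_j=Y_j\wedge x\in[0,v_j]$. By the definition of $x$, $W=\sum_j\widetilde Y_j$ with probability at least $1-\delta$. Fix $s>0$. Each $\widetilde Y_j$ is a nonincreasing function of $N_j$, so (F1) gives, with probability at least $1-\delta^3$,
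\[
\sum_j\widetilde Y_j\le24st+\sum_j\ell_j,\qquad\ell_j=8s\log\bE e^{\widetilde Y_j/(8s)}.
\]
If $\pi_je^{v_j/s}\ge1$, we use $\ell_j\le v_j$. Otherwise $e^{\widetilde Y_j/(8s)}\le\pi_j^{-1/8}$. Separating $N_j=0$ from $N_j\ge1$ and using Lemma~\ref{lem:binomial}(ii), we get
\[
\ell_j\le\bE\bigl[\widetilde Y_je^{\widetilde Y_j/(8s)}\bigr]\le v_j\pi_je^{v_j/s}+\pi_j^{-1/8}\pi_j^{1/4}\beta_j\log_+(m_j)\one_{\{m_j>e(1+\lambda)\}}.
\]
Since $\pi_j\le e^{-m_j}$, the last term is $\lesssim N^{-1}\one_{\{m_j>e(1+\lambda)\}}$. Sum over $j$, apply Lemma~\ref{lem:compare}(iii), and let $s$ run along a minimizing sequence for $\Psi$.
\end{proof}

\begin{Lemma}\label{lem:Wlower}
$\bP\bigl(W\ge c(x+\Psi)\bigr)\ge\delta-\delta^2/2$.
\end{Lemma}
\begin{proof}
If $x=0$, then $\Psi=0$. Assume $x>0$. The $Y_j$ take finitely many values, so the minimality of $x$ gives
\begin{equation}\label{eq:x}
\sum_j\bP(Y_j\ge x)>\delta.
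\end{equation}
By (F1), $\bP(\max_jY_j<x)\le e^{-\delta}$, so $\bP(W\ge x)\ge\delta-\delta^2/2$. We may therefore assume $\Psi\ge128x$. Let $Z_j=v_j\one_{\{N_j=0\}}$ and $Z=\sum_jZ_j\le W$.

\emph{Case $t<10$.} The choice $s=x$ gives $\Psi\le10x+e\,\bE Z$, so $\bE Z\ge\Psi/3\ge8x$. By (F1), $\operatorname{Var}Z\le x\,\bE Z$. Chebyshev's inequality gives $\bP(Z\ge\Psi/6)\ge1/2$.

\emph{Case $t\ge10$.} Put $s=\Psi/(2t)$, $q_j=1\wedge\pi_je^{v_j/s}$ and $\Lambda=\sum_jv_jq_j$. By the definition of $\Psi$, $\Lambda\ge\Psi/2$. Let $y=\Psi/16\ge8x$ and $\eta=y/\Lambda\le1$. Consider independent Bernoulli variables $\xi_j$, with parameters $\pi_j$ under a law $P$ and $(1-\eta)\pi_j+\eta q_j$ under a law $P'$. By convexity of the divergence and $q_j\ge\pi_j$,
\[
\KL(P'\|P)\le\eta\sum_jq_j\log\frac{q_j}{\pi_j}\le\frac{\eta\Lambda}s=\frac t8.
\]
Under $P'$, the sum $\sum_jv_j\xi_j$ has mean at least $y$ and variance at most $x$ times its mean. It is therefore at least $y/2$ with probability at least $1/2$. By (F3), $P(\sum_jv_j\xi_j\ge y/2)\ge\frac14e^{-t/4}$.

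Let $\Pi$ be the law under which the $N_j$ are independent Poisson variables with means $m_j$. Since $e^{-m_j}\ge\pi_j$, we also have $\Pi(Z\ge y/2)\ge\frac14e^{-t/4}$. Let $j_0$ be the first index with $\beta_1+\dots+\beta_{j_0}>1/2$. The sets $\{j<j_0\}$ and $\{j>j_0\}$ both have mass at most $1/2$, and $Z_{j_0}\le x\le y/8$. Hence one of them, say $S$, satisfies $\Pi(Z_S\ge y/8)\ge\frac18e^{-t/4}$. Lemma~\ref{lem:poisson} now gives
\[
\bP(Z\ge y/8)\ge\frac1{128}e^{-t/2}\ge\delta.\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}\label{app:end}
Lemmas~\ref{lem:path}, \ref{lem:Tupper} and \ref{lem:Wupper} show that, whenever $\beta_1<1$,
\begin{equation}\label{eq:upper}
\bP\Bigl(L>C\Bigl(B+\frac{V+\zeta_\delta}M+x_\delta+\Psi_\delta\Bigr)\Bigr)\le\delta+4\delta^3\le\delta+\delta^2.
\end{equation}
If $\delta\ge1-\beta_1^N$, then $L=L_0$ with probability at least $1-\delta$, and both claims hold. Assume $\delta<1-\beta_1^N$. The upper bound is \eqref{eq:upper}. For the lower bound, let $y^\ast$ be the largest $y$ with $\bP(L\ge y)\ge\delta-\delta^2/2$. Lemma~\ref{lem:typical} gives $B+V/M\lesssim y^\ast$. Lemma~\ref{lem:Wlower} and $W\le L$ give $x+\Psi\lesssim y^\ast$. Lemma~\ref{lem:Tlower} and $T\le2M(L+B)$ give $\zeta/M\lesssim y^\ast+B+V/M\lesssim y^\ast$. Hence $r_\delta^2\lesssim y^\ast$.\qed

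\section{Calculations for the examples}\label{app:examples}
Let $R=\sum_jw_je^{-m_j/8}$.
\begin{Proposition}\label{prop:K}
We have $x_\delta+\Psi_\delta\lesssim K(8t)+R$ and $Q_\delta\ge K((t\wedge N)/2)$.
\end{Proposition}
\begin{proof}
For the first claim we may assume $x=x_\delta>0$. If $x>K(8t)$, then $w_j\ge x$ implies $m_j>8t$. By \eqref{eq:x} and Lemma~\ref{lem:binomial}(ii), we then have $\delta<\sum_{j:w_j\ge x}e^{-m_j/4}\le\delta R/x$. In all cases, therefore, $x\le K(8t)+R$.

Put $a=K(8t)+x$, $s=a/t$ and $S=\{j:v_j>sm_j/2\}$. If $v_S>a$, then, since every $v_j\le a$, some $S'\subset S$ has $a<v_{S'}\le2a$. This forces $m_{S'}\le4t$ and $v_{S'}\le K(8t)$, a contradiction. Hence $\Psi_\delta\le st+v_S+\sum_{j\notin S}w_je^{-m_j/2}\le2a+R$.

For the second claim, let $m_S\le(t\wedge N)/2$. Then $\bP(N_S=0)=(1-\beta_S)^N\ge4^{-m_S}>\delta$, and $L\ge W\ge w_S$ on this event.
\end{proof}

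\subsection{Proof of Corollary~\ref{cor:worst}}
Let $\bar B=\log(M/(N+\lambda))$. Then $\bar B\ge\lambda p/(2M)\ge\frac14(1\wedge\lambda p/N)$. We claim that for every $\beta$,
\begin{equation}\label{eq:simple}
Q_\delta\lesssim\bar B+\frac{V_0}N\log\Bigl(1+\frac1\lambda\Bigr)+\frac\tau N\log\Bigl(1+\frac\tau\lambda\Bigr).
\end{equation}
If $\beta_1=1$, then $L=\bar B$. Otherwise, apply \eqref{eq:upper}, Lemma~\ref{lem:compare}(iii) and Proposition~\ref{prop:K} at level $\delta/2$. They give $Q_\delta\lesssim B+(V+\tau)/M+K(16t)+R$. We bound these terms in turn.
\begin{itemize}
\item Since $\beta_j/\ob_j\le M/(N+\lambda)$, we have $B\le\bar B$.
\item Since $V\le V_0\le p$, the first term of \eqref{eq:simple} controls $V/M$ if $\lambda\ge1$, and the second does if $\lambda<1$.
\item The first term controls $\tau/M$ if $\tau\le\lambda$, and the third does if $\tau>\lambda$.
\item By definition, $K(16t)\le(16\tau/N)\log(1+16\tau/\lambda)$.
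\item Since $\log(1+m_j/\lambda)\le(1\vee m_j)\log(1+1/\lambda)$, we have $R\lesssim(V_0/N)\log(1+1/\lambda)$.
\end{itemize}
This proves \eqref{eq:simple}, and $V_0\le p\wedge N$ gives the upper bound of the corollary.

For the lower bound, a point mass gives $Q_\delta=\bar B$. The second term of the corollary is $\lesssim\bar B$ if $\lambda\ge1/20$. If $\lambda<1/20$, give mass $1/(4N)$ to each of $(p-1)\wedge N$ symbols and the remaining mass to one more symbol. By Markov's inequality, at least half of the light symbols are missing with probability at least $1/2$. Each of them contributes $w_j\gtrsim N^{-1}\log(1+1/\lambda)$ to $W$. The third term is at most $\tau^2/(N\lambda)\lesssim1\wedge(\lambda/N)\lesssim\bar B$ if $\tau<20\lambda$. If $\tau\ge20\lambda$, take the two-point signal with $\beta_2=\tau/(2N)$, as in \cite{Mou,HOE}. Proposition~\ref{prop:K} gives $Q_\delta\ge w_2\gtrsim(\tau/N)\log(1+\tau/\lambda)$.\qed

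\subsection{Proof of Corollary~\ref{cor:laplace}}
Here $1-\beta_1^N\ge1/2$, $M\asymp N$ and $\sigma\ge N/2$, so $t/2\le\zeta_\delta\le t$. Since $e\lambda>1$, Lemma~\ref{lem:compare}(iii) gives
\[
R\lesssim N^{-1}|\{j:m_j>e\lambda\}|\lesssim B+V/M.
\]
Moreover, $\bE T\le\sum_jm_j/(m_j+\lambda)\le3V$, and $\bE W\le R$ by Lemma~\ref{lem:binomial}(ii). Lemmas~\ref{lem:path} and \ref{lem:typical} thus give $\bE L\asymp B+V/M$. Both claims now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:K}.\qed

\subsection{Proof of Corollary~\ref{cor:zipf}}
Put $n=N^{1/\alpha}$. We have $\frac{\alpha-1}\alpha Nj^{-\alpha}\le m_j\le Nj^{-\alpha}$. Hence $V_0\lesssim_\alpha n$, and \eqref{eq:simple} gives the upper bound. We now bound $Q_\delta$ from below by each of the three terms.
\begin{enumerate}
\item For $j>p/2$ we have $m_j\le2^\alpha$. Summing Lemma~\ref{lem:compare}(i) over these $j$ gives $\lambda p\lesssim_\alpha V_0+MB\lesssim V+MB$. For large $N$ we have $1-\beta_1^N>1/4$, so Lemma~\ref{lem:typical} gives $Q_\delta\gtrsim_\alpha\lambda p/N$.
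\item The second term is $\lesssim_\alpha$ the first unless $\lambda$ is below a small constant $c_\alpha$. In that case, the symbols with $\lceil n\rceil/2<j\le\lceil n\rceil$ satisfy $m_j\asymp_\alpha1$, $\pi_j\gtrsim_\alpha1$ and $w_j\gtrsim_\alpha N^{-1}\log(1+1/\lambda)$. The number of them that are missing has mean $\gtrsim_\alpha n$, and by (F1) its variance is at most its mean. For large $N$ it is therefore $\gtrsim_\alpha n$ with probability at least $1/2$.
\item The third term is $\lesssim_\alpha$ the sum of the first two unless $t>C_\alpha(1\vee\lambda)$, where $C_\alpha\ge2$ is large. In that case $m_p\le1\le t/2$, and the first $j$ with $m_j\le t/2$ has $m_j\gtrsim_\alpha t$. Proposition~\ref{prop:K} gives $Q_\delta\ge w_j\gtrsim_\alpha(t/N)\log(1+t/\lambda)$.
\end{enumerate}
For the tuning, let $g(\lambda)=n\log(1+1/\lambda)+t\log(1+t/\lambda)$ and $f(\lambda)=\lambda p+g(\lambda)$. We have $\lambda^\star\le1$ if $t\le n$, and $\lambda^\star\le t$ otherwise. Hence $g(\lambda^\star)\gtrsim n+t=2\lambda^\star p$, and $f(\lambda)\ge g(\lambda^\star)\gtrsim f(\lambda^\star)$ for $\lambda\le\lambda^\star$. For $\lambda\ge\lambda^\star$, we have $g(\lambda^\star)\le g(\lambda)+(n+t)\log(\lambda/\lambda^\star)\le g(\lambda)+2\lambda p$, so $f(\lambda^\star)\le3f(\lambda)$.\qed

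\section{Auxiliary lemmas}\label{app:aux}
We use four known facts.
\begin{enumerate}
\item[(F1)] Multinomial counts are negatively associated \cite{JP}. In particular, if the functions $f_j\ge0$ are all nondecreasing or all nonincreasing, then $\bE\prod_jf_j(N_j)\le\prod_j\bE f_j(N_j)$.
\item[(F2)] A binomial variable $X$ with mean $m$ satisfies $\bP(X\ge\lfloor m\rfloor)\ge1/2$ and $\bP(X\le\lceil m\rceil)\ge1/2$ \cite{KB}.
\item[(F3)] If $P'(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\KL(P'\|P)}$. This follows from the data processing bound $\KL(P'\|P)\ge P'(E)\log(1/P(E))-\log2$.
\item[(F4)] If $\widehat\gamma$ is the empirical distribution of $N$ independent draws from $\gamma\in\Delta_d$, then $\bE e^{\theta N\KL(\widehat\gamma\|\gamma)}\le(1-\theta)^{-(d-1)}$ for $0\le\theta<1$ \cite[Theorem I.3]{Agr}.
\end{enumerate}

\begin{Lemma}\label{lem:binomial}
(i) If $\beta_j\le1/2$ and $m_j\ge1/2$, then $\max_k\bP(N_j=k)\le\min\{e^{-1/2},C/\sqrt{m_j}\}$.\\
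(ii) For every $j$, $\bP(Y_j>0)\le\pi_j^{1/4}\le e^{-m_j/4}$.
\end{Lemma}
\begin{proof}
(i) The atoms at $0$ and $N$ are at most $e^{-1/2}$ and $1/2$. For $0<k<N$, Stirling's formula gives
\[
\bP(N_j=k)\le\sqrt{\frac N{2\pi k(N-k)}}\le\frac1{\sqrt\pi}<e^{-1/2}.
\]
If $m_j\ge2$, the mode $\lfloor(N+1)\beta_j\rfloor$ lies in $[m_j/2,3N/4]$, which gives the bound $C/\sqrt{m_j}$. For $m_j<2$ that bound is trivial.

(ii) We may assume $b=\beta_j\in(0,1)$. Let $\ell=-\log(1-b)$, so that $2b\le(2-b)\ell$. The event $Y_j>0$ implies $N_j<m_j/e$. By Chernoff's bound it has probability at most $e^{-NI}$, where
\[
I=-\frac be+\Bigl(1-\frac be\Bigr)\Bigl(\log\Bigl(1-\frac be\Bigr)+\ell\Bigr)\ge\ell-\frac{2b+b\ell}e\ge\Bigl(1-\frac2e\Bigr)\ell\ge\frac\ell4.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:hellinger}
With probability at least $1-\delta^3$, $\sum_j(\sqrt{N_j}-\sqrt{m_j})^2\lesssim V_0+t$.
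\end{Lemma}
\begin{proof}
Let $S=\{j:m_j<1\}$. These symbols contribute at most $N_S+m_S\le2(\sqrt{N_S}-\sqrt{m_S})^2+3V_0$. Merging them into one symbol yields a distribution $\gamma$ on at most $V_0+1$ symbols. By \eqref{eq:D}, the whole sum is at most $2N\KL(\widehat\gamma\|\gamma)+3V_0$. Apply (F4) with $\theta=1/2$ and Markov's inequality.
\end{proof}

\begin{Lemma}\label{lem:poisson}
Let $\beta_S\le1/2$. Let $E$ be an event that depends only on $(N_j)_{j\in S}$ and is preserved when counts decrease. If $\Pi$ is the law of independent Poisson counts with means $m_j$, then $\bP(E)\ge\frac12\Pi(E)^2$.
\end{Lemma}
\begin{proof}
We may assume $m=m_S>0$. Write $P_a(k)=e^{-a}a^k/k!$, and let $F$ and $G$ be the distribution functions of $N_S$ under $\Pi$ and $\bP$ respectively. We first show that $G\ge F^2/2$ on the integers. For $k>m$ this follows from (F2). Let $0\le k\le m$. We have $P_a(n)=P_n(n)e^{-D(n,a)}$, and $P_n(n)$ decreases in $n$. Using \eqref{eq:D}, $N-m\ge m$ and the Poisson lower tail bound,
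\[
\frac{\bP(N_S=k)}{P_m(k)}=\frac{P_{N-m}(N-k)}{P_N(N)}\ge e^{-D(N-k,N-m)}\ge e^{-(m-k)^2/(2m)}\ge F(k).
\]
Hence $G(k)\ge\sum_{i\le k}P_m(i)F(i)\ge F(k)^2/2$.

Let $f(n)$ be the probability of $E$ when $n$ independent symbols are drawn from $\beta$ conditioned on $S$. Under both laws, $f(n)$ is the conditional probability of $E$ given $N_S=n$. The function $f$ is nonincreasing, so there is an auxiliary random variable $\xi\in\{-1,0,1,\dots,\infty\}$ with $f(n)=\bP(\xi\ge n)$. By Jensen's inequality,
\[
\bP(E)=\bE\,G(\xi)\ge\tfrac12\bE\bigl[F(\xi)^2\bigr]\ge\tfrac12\bigl(\bE F(\xi)\bigr)^2=\tfrac12\Pi(E)^2.\qedhere
\]
\end{proof}

\end{document}
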